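# A Sharp Spectral Shapley–Folkman Theorem for Nonconvex Composite and Finite-Sum Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A primal-dual method that accesses a nonconvex regularizer $h$ only through its conjugate acts on $f(x)+h^{**}(Ax)$ rather than on $f(x)+h(Ax)$. We determine what this replacement costs when $f$ is smooth and possibly nonconvex, $h$ is separable, and $A$ is arbitrary. A deterministic rounding algorithm shows that the dimension in the Shapley–Folkman bound can be replaced by twice an effective dimension, computed from the singular values of $A$. The factor two is optimal, and a finer form of the bound is the exact worst case for every integer spectrum. For each individual operator we determine the worst-case gap up to a logarithm. For surjective operators a dichotomy follows: either conjugate duality is asymptotically exact, or every first-order method needs exponentially many queries to be asymptotically exact. For convex finite-sum problems with a ridge term, we match the best $k$-sparse objective value, with a number of extra nonzeros proportional to the effective dimension of the data.

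## 1 Introduction

This paper concerns the composite problem
$$
\min_{x\in\mathbb R^n}\ F(x):=f(x)+h(Ax),\qquad h(u)=\sum_{i=1}^m h_i(u_i). \tag{1.1}
$$
Here $f$ has an $L$-Lipschitz gradient, $A$ is an $m\times n$ matrix, and neither $f$ nor $h_i$ need be convex. Typical choices of $h_i$ are the $\ell_0$, $\ell_p$, SCAD and MCP penalties.

Guo, Wang and Xiao [11] proposed a preconditioned primal-dual gradient method (PPDG) for (1.1), together with a stochastic variant. Both use only the proximal mapping of the convex function $h^*$. Since $h^*=(h^{**})^*$, they generate the same iterates on (1.1) as on
$$
\min_{x\in\mathbb R^n}\ \bar F(x):=f(x)+h^{**}(Ax). \tag{1.2}
$$
Their convergence theory therefore leaves open what has been learned about (1.1). Example 4.1 shows that the limit can be arbitrarily poor. We ask how far apart the two optimal values can be, how to convert a good point for (1.2) into one for (1.1), and whether another method could do better.

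Two classical estimates apply. Let $\rho$ bound $h_i-h_i^{**}$, and let $D$ bound the lengths of the intervals on which the two functions differ.

The first estimate comes from the Shapley–Folkman lemma [18], as used by Aubin and Ekeland [2] and Udell and Boyd [19]. It bounds the gap by $\rho$ times the number of linear forms coupling the summands. In (1.1) these include every direction in which $f$ is not affine. For least-squares denoising it thus gives only the trivial bound $m\rho$.

The second comes from independent random rounding, as in Cassels [7] and Bonnans et al. [6]. For surjective $A$ it gives $\frac18LD^2\operatorname{tr}(AA^T)^{-1}$, which a single small singular value makes useless.

Later work has refined these ideas. Kerdreux, Colin and d'Aspremont [13] trade convexified summands against approximation error. Dey and Xu [9] study vanishing gaps for smooth problems, and Dubois-Taine et al. [10] give algorithms attaining Shapley–Folkman bounds. Bauermeister et al. [4] avoid termwise convexification by lifting. To our knowledge, the dependence of the gap on $A$ has not been determined.

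We also treat finite sums of losses of linear predictors. For a convex loss with a ridge term and a data matrix of rank $r$, Askari, d'Aspremont and El Ghaoui [1] showed that convex relaxation matches the best $k$-sparse objective value with $k+r+2$ nonzeros. For data of only approximately low rank, their bound acquires an error in the objective.

Some of our tools come from discrepancy theory. The first phase of our algorithm descends through faces, following Beck and Fiala [5]. It is closest to Larsen's eigenvector walk [14], and (2.6) below is a counterpart of his hereditary $\ell_2$ guarantee. Roundings that control both constraints and variances appear in [3, 12]. The second phase and its Lyapunov function, which yield the exact constants, appear to be new.

**Contributions.** Put $\tau=8\rho/(LD^2)$. Let $\mu_1\le\dots\le\mu_m$ be the eigenvalues of $\tau AA^T$, which is a multiple of the PPDG preconditioner. Define the effective dimension $d(A)=\operatorname{tr}(I+\tau AA^T)^{-1}$.

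- For every $A$ we prove
$$
\inf F-\inf\bar F\le\rho\,\Phi(A)\le\min\Big\{2\rho\,d(A),\ \tfrac43\rho\sum_{j=1}^m\min\{1,1/\mu_j\}\Big\},
$$
where $\Phi$ is the explicit spectral function (2.1). Both constants are optimal, and $\rho\Phi$ is the exact worst case whenever the $\mu_j$ are integers. The bound is achieved by an algorithm that evaluates one gradient (Theorems 2.5 and 2.6).
- We determine the worst-case gap of each operator up to a logarithm, and show that it is $o(m)$ exactly when $d(A)=o(m)$. For surjective $A$, improving on this gap by more than the logarithm takes exponentially many queries (Theorems 2.7 and 2.8, Corollary 2.9).
- In the guarantee of [1], we replace the rank by a constant times the effective dimension, with no error in the objective (Theorem 3.1).

**Organization.** Section 2 treats problem (1.1), and Section 3 treats finite sums. Section 4 gives examples. The appendix covers block-separable regularizers.

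**Notation.** The rows of $A$ are $a_1,\dots,a_m$. For $S\subseteq\{1,\dots,m\}$, let
$$
E_S=\{w:\langle a_i,w\rangle=0\text{ for all }i\notin S\},
$$
and let $\Pi_S$ be the orthogonal projection onto $E_S$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. We write $\mathcal I_C$ for the convex indicator of a set $C$, and set $t_+=\max\{t,0\}$ and $1/0=\infty$.

## 2 Spectral rounding for nonconvex composite optimization

Subsections 2.1 and 2.2 describe the setting and the algorithm. The descent estimates of Subsection 2.3 give the sharp bound in Subsection 2.4. Subsection 2.5 treats individual operators.

### 2.1 Conjugate duality and the convexification gap

The methods of [11] seek critical points of $\mathcal L(x,y)=f(x)+\langle y,Ax\rangle-h^*(y)$. These are the pairs satisfying
$$
\nabla f(\bar x)+A^T\bar y=0,\qquad \bar y\in\partial h^{**}(A\bar x).
$$

**Assumption 1.** There are constants $L,\rho,D>0$ such that:

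(i) $\nabla f$ is $L$-Lipschitz.

(ii) Each $h_i^{**}$ is proper, and $h_i\le h_i^{**}+\rho$.

(iii) Every $u\in\operatorname{dom}h_i^{**}$ lies in a closed interval of length at most $D$, possibly a point, on which $h_i^{**}$ is affine and at whose endpoints $h_i=h_i^{**}$.

**Remark 2.1.** Let $h_i=\psi(|\cdot|)+\mathcal I_{[-c,c]}$, where $\psi$ is concave and nondecreasing with $\psi(0)=0<\psi(c)$. Then $h_i^{**}=\psi(c)|\cdot|/c+\mathcal I_{[-c,c]}$, so one may take $D=c$ and $\rho=\psi(c)$. This covers $\ell_0$, $\ell_p$, SCAD and MCP with a box constraint, the form in which nonconvex penalties are used in [11]. Proper closed convex functions satisfy (ii) and (iii) for all $\rho$ and $D$.

Fix $L,\rho,D$. Let $G(A)$ be the supremum of $\inf F-\inf\bar F$ over all $(f,h)$ that satisfy Assumption 1 and have $\inf\bar F$ finite. For $0\le\theta\le1$, define
$$
g_\theta(\mu)=\min\{\theta,1/\mu\}+(1-\theta\mu)_+,\qquad
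\Phi_\theta=\sum_{j=1}^m g_\theta(\mu_j),\qquad
\Phi(A)=\min_{0\le\theta\le1}\Phi_\theta. \tag{2.1}
$$
We also use the numbers
$$
\nu_s=\tau\min_{|S|=s}\|A\Pi_S\|^2,\qquad s=1,\dots,m.
$$
They are nondecreasing, because $E_S$ grows with $S$.

Replace $f$, $h_i$ and $A$ by $f(\sqrt{2\rho/L}\,\cdot)/\rho$, $h_i(D\,\cdot/2)/\rho$ and $\sqrt\tau A$. This rescales $x$ and divides both objectives by $\rho$. **In the algorithm and in all proofs of this section, we therefore take $\rho=1$ and $L=D=2$, so that $\tau=1$.**

### 2.2 The rounding algorithm

Fix $\bar x\in\operatorname{dom}\bar F$ and put $\bar u=A\bar x$. If $h_i(\bar u_i)=h_i^{**}(\bar u_i)$, set $l_i=r_i=\eta_i=0$. Otherwise let $\bar u_i+[l_i,r_i]$ be an interval from Assumption 1(iii), and let $\eta_i$ be the slope of $h_i^{**}$ on it. In this case $l_i<0<r_i$. Define
$$
P=\{z:l\le Az\le r\},\qquad S(z)=\{i:l_i<\langle a_i,z\rangle<r_i\},
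$$
$$
q(z)=\langle\nabla f(\bar x)+A^T\eta,z\rangle+\|z\|^2,\qquad
V(z)=\sum_{i=1}^m(r_i-\langle a_i,z\rangle)(\langle a_i,z\rangle-l_i).
$$
Since $r_i-l_i\le2$, we have $0\le V(z)\le|S(z)|$ on $P$. The quadratic part of $V$ is $-\|Az\|^2$.

Let $\chi(x)$ count the indices $i$ for which $h_i$ and $h_i^{**}$ differ at $\langle a_i,x\rangle$. For $z\in P$, the descent lemma and Assumption 1(iii) give
$$
\bar F(\bar x+z)+\chi(\bar x+z)\le\bar F(\bar x)+q(z)+|S(z)|. \tag{2.2}
$$
The algorithm makes the right-hand side small.

> **Algorithm 1 (spectral rounding).** Choose $\theta\in(0,1]$ and set $z=0$. Throughout, $S$ means $S(z)$.
>
> **Phase I.** While $\theta\|A\Pi_S\|^2\ge1$, choose a unit vector $w\in E_S$ with $\|Aw\|=\|A\Pi_S\|$. Move $z$ to an endpoint of $P\cap(z+\mathbb Rw)$ without increasing $q+V/\|Aw\|^2$.
>
> **Phase II.**
>
> (a) Move $z$ straight towards the minimizer of $q+\theta V$ on $z+E_S$, until it arrives or would leave $P$. If $S$ has shrunk, repeat (a).
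>
> (b) If $V(z)\ge\|A\Pi_S\|_F^2$, return $x=\bar x+z$.
>
> (c) Among the $i\in S$ with $\Pi_Sa_i\ne0$, choose one minimizing
> $$\delta_i=\min\{r_i-\langle a_i,z\rangle,\ \langle a_i,z\rangle-l_i\}/\|\Pi_Sa_i\|.$$
> Let $w=\pm\Pi_Sa_i/\|\Pi_Sa_i\|$ point towards the nearer bound. Replace $z$ by $z+\delta_iw$ and go to (a).

### 2.3 Two Lyapunov functions

We first compare the spectrum on a face of $P$ with that of $AA^T$.

**Lemma 2.2.** Let $|S|=s$, and let $\mu_1(S)\le\dots\le\mu_s(S)$ be the eigenvalues of the Gram matrix of $(\Pi_Sa_i)_{i\in S}$. Then $\mu_j(S)\ge\mu_j$ for $j\le s$. Consequently
$$
\nu_s\ge\mu_s,\qquad \|A\Pi_S\|_F^2\ge\mu_1+\dots+\mu_s.
$$

*Proof.* The range of $I-\Pi_S$ is spanned by the rows outside $S$. Hence there is a linear map $y\mapsto\tilde y$ from $\mathbb R^S$ to $\mathbb R^m$ with
$$
\tilde y_S=y,\qquad A^T\tilde y=\sum_{i\in S}y_i\Pi_Sa_i.
$$
This map is injective, and $\|\tilde y\|\ge\|y\|$. So the Rayleigh quotient of $AA^T$ at $\tilde y$ is at most that of the Gram matrix at $y$. The Courant–Fischer theorem gives the first claim. The others follow because the rows of $A\Pi_S$ outside $S$ vanish. ∎

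**Lemma 2.3.** Each step of Phase I is well defined and shrinks $S$. At the end of the phase,
$$
q(z)+\theta V(z)\le\sum_{j=1}^m\min\{\theta,1/\nu_j\}.
$$

*Proof.* Since $w\in E_S$ and $Aw\neq0$, the line $z+\mathbb Rw$ meets $P$ in a compact segment with $z$ in its interior. At either endpoint some index leaves $S$, and none enters. The function $q+V/\|Aw\|^2$ is affine on this line, so a suitable endpoint exists.

Let $z^0,\dots,z^{t_*}$ be the iterates, and put
$$
s_t=|S(z^t)|,\qquad c_t=\min\{\theta,\|A\Pi_{S(z^t)}\|^{-2}\},\qquad \Psi_t=q(z^t)+c_tV(z^t).
$$
The $c_t$ are nondecreasing, and $c_{t_*}=\theta$. The step from $z^{t-1}$ does not increase $q+c_{t-1}V$. Setting $c_{-1}=\Psi_{-1}=0$ and using $V(z^t)\le s_t$, we obtain
$$
\Psi_t\le\Psi_{t-1}+(c_t-c_{t-1})s_t,\qquad 0\le t\le t_*.
$$
If $c\le c_t$ and $j\le s_t$, then $c\nu_j\le c_t\|A\Pi_{S(z^t)}\|^2\le1$. Thus $s_t\le\#\{j:c\nu_j\le1\}$ for $c\le c_t$. Summing over $t$ gives
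$$
\Psi_{t_*}\le\int_0^\theta\#\{j:c\nu_j\le1\}\,dc=\sum_j\min\{\theta,1/\nu_j\}.\qquad∎
$$

For Phase II we use
$$
J(z)=q(z)+\theta V(z)+T(S(z)),\qquad T(S)=|S|-\theta\|A\Pi_S\|_F^2.
$$
The Frobenius term is chosen so that the cost and the gain of step (c) have a common factor.

**Lemma 2.4.** Phase II is well defined, stays in $P$, and never increases $J$. Step (c) shrinks $S$. The final point satisfies $q(z)+|S(z)|\le J(z)$.

*Proof.* The inequality $\theta\|A\Pi_S\|^2<1$ holds when the phase begins, and it is inherited by subsets of $S$. Hence $q+\theta V$ is strongly convex on $z+E_S$.

Consider deleting an index $i$ from $S$. If $\Pi_Sa_i=0$, then $T$ decreases by $1$. Otherwise $\Pi_{S\setminus\{i\}}=\Pi_S-ww^T$ with $w=\pm\Pi_Sa_i/\|\Pi_Sa_i\|$, and
$$
T(S)-T(S\setminus\{i\})=1-\theta\|Aw\|^2>0. \tag{2.3}
$$
So deleting indices always decreases $T$, and step (a) does not increase $J$.

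Suppose step (c) is reached. Then $V(z)<\sum_{j\in S}\|\Pi_Sa_j\|^2$. For some $j\in S$, the product of the two slacks is therefore less than $\|\Pi_Sa_j\|^2$. This gives $\delta_j<1$, and hence $\delta_i<1$.

The move changes each $\langle a_j,z\rangle$ by at most $\delta_i\|\Pi_Sa_j\|$. By the minimality of $\delta_i$, this does not exceed either slack of row $j$. So the new point lies in $P$, and $i$ leaves $S$.

Before the move, $z$ minimizes $q+\theta V$ on $z+E_S$. This function therefore increases by exactly
$$
\delta_i^2\,(1-\theta\|Aw\|^2).
$$
By (2.3), $T$ decreases by at least $1-\theta\|Aw\|^2$. Hence $J$ decreases. The last assertion follows from the stopping test in (b). ∎

Every move except the last shrinks $S$. The algorithm thus makes at most $m+1$ moves, each requiring only standard linear algebra.

### 2.4 The spectral bound and its sharpness

**Theorem 2.5.** Let Assumption 1 hold, and let $x$ be the output of Algorithm 1 started from any $\bar x\in\operatorname{dom}\bar F$.

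(i) $F(x)\le\bar F(x)+\rho\chi(x)\le\bar F(\bar x)+\rho\Phi_\theta$.

(ii) If $(\bar x,\bar y)$ is a critical point of $\mathcal L$, then
$$
\frac1{2L}\|\nabla f(x)+A^T\bar y\|^2+\big[h(Ax)+h^*(\bar y)-\langle\bar y,Ax\rangle\big]\le\rho\Phi_\theta.
$$

(iii) $G(A)\le\rho\Phi(A)$, and
$$
\Phi(A)\le\frac43\sum_j\min\{1,1/\mu_j\},\qquad \Phi(A)\le2d(A). \tag{2.4}
$$

*Proof.* At the end of Phase I, Lemma 2.2 gives $T(S)\le\sum_j(1-\theta\mu_j)_+$. Together with Lemma 2.3 and $\nu_j\ge\mu_j$, this yields $J\le\Phi_\theta$. By Lemma 2.4, the output satisfies
$$
q(z)+|S(z)|\le\Phi_\theta. \tag{2.5}
$$
Item (i) now follows from (2.2).

At a critical point, $\eta_i=\bar y_i$ whenever $l_i<r_i$. Hence, for $z\in P$ and $x=\bar x+z$,
$$
q(z)=\|z\|^2,\qquad h^{**}(Ax)+h^*(\bar y)=\langle\bar y,Ax\rangle.
$$
The first term in (ii) equals $\frac14\|\nabla f(x)-\nabla f(\bar x)\|^2\le\|z\|^2$, and the second is at most $|S(z)|$. So (2.5) proves (ii).

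The first claim of (iii) follows from (i); for $\theta=0$, where $\Phi_0=m$, take $x=\bar x$. For (2.4), note that $g_\theta(\mu)$ equals $1+\theta-\theta\mu$ when $\mu\le1/\theta$, and $1/\mu$ otherwise. Since $\mu(4-\mu)\le4$, we have $g_{1/3}(\mu)\le\frac43\min\{1,1/\mu\}$. Since $(3-\mu)(1+\mu)\le4$, we have $g_{1/2}(\mu)\le2/(1+\mu)$. ∎

Item (ii) applies to limits of PPDG. The bracket is the residual in the Fenchel equality for the original $h$, which is the second of the optimality relations stated in [11, Section 2.1].

The theorem also connects the two classical estimates. For surjective $A$ we have $\rho\Phi_1\le\frac18LD^2\operatorname{tr}(AA^T)^{-1}$. As $L\to0$, the choice $\theta=\tau^{-1/2}$ gives $\Phi_\theta\to m-\operatorname{rank}A$, the Shapley–Folkman bound for linear $f$.

Our lower bounds use the following penalties. For $0\le t\le1$, let $\omega_t(u)$ equal $0$ if $|u|=t$, $1$ if $|u|<t$, and $+\infty$ otherwise. Then $\omega_t^{**}=\mathcal I_{[-t,t]}$, and Assumption 1(ii) and (iii) hold.

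**Theorem 2.6.** Given $0\le\mu_1\le\dots\le\mu_m$, let $G^*$ be the supremum of $G(A)$ over all matrices for which $\tau AA^T$ has these eigenvalues. Then
$$
\rho\sum_j\min\{1,1/\mu_j\}\le G^*\le\frac43\rho\sum_j\min\{1,1/\mu_j\}.
$$
If all $\mu_j$ are integers, then $G^*=\rho\Phi$. Neither constant in (2.4) can be lowered in a bound for $G(A)/\rho$.

*Proof.* We always take $f(x)=\|x\|^2$ and penalties $\omega_t$, so that $\inf\bar F=0$. A diagonal $A$ with $h_i=\omega_1$ gives the first inequality. Theorem 2.5 gives the second.

For integers $1\le k\le\mu$, form a block with one variable and $k$ rows equal to $\sqrt{\mu/k}$. It contributes the eigenvalue $\mu$ and $k-1$ zeros. Give one row the penalty $\omega_t$ with $t<1$, and the others $\omega_1$. Only the first row can reach an endpoint, so the minimum over this block is
$$
k-1+t^2k/\mu\ \longrightarrow\ k-1+k/\mu\qquad(t\uparrow1).
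$$

Now assign a block to each positive eigenvalue, in increasing order, making each $k$ as large as the remaining zero eigenvalues permit. If zeros are left over, add zero rows with penalty $\omega_1$. In that case every block has $k=\mu$, and the direct sum has limiting gap $m=\Phi_0$.

Otherwise there is a positive eigenvalue $\mu_*$ such that $k=\mu$ whenever $\mu<\mu_*$, and $k=1$ whenever $\mu>\mu_*$. Put $\theta=1/\mu_*$. In each of the cases $\mu<\mu_*$, $\mu=\mu_*$ and $\mu>\mu_*$, substitution gives
$$
k-1+k/\mu=g_\theta(\mu)+(k-1)g_\theta(0).
$$
The limiting gap is thus $\Phi_\theta\ge\Phi$, and Theorem 2.5 gives equality.

Finally, the spectrum $(0,2)$ has gap $2=\frac43\cdot\frac32$, and the spectrum $(1)$ has gap $1=2d(A)$. ∎

### 2.5 Individual operators and optimality among algorithms

Operators with the same singular values can have different gaps. To distinguish them, put
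$$
W(A)=\max_{1\le s\le m}s\min\{1,1/\nu_s\}.
$$

**Theorem 2.7.** For every $A$, with $W=W(A)$,
$$
W\le\frac{G(A)}\rho\le2\sum_{s=1}^m\min\{1,1/\nu_s\}\le2W\Big(1+\ln\frac mW\Big). \tag{2.6}
$$
Algorithm 1 with $\theta=1$ achieves these upper bounds. Moreover, $W\ge d(A)^2/(32m)$.

*Proof.* Let $S$ attain $\nu_s$. Take $f(x)=\|x\|^2$, with $h_i=\omega_1$ for $i\in S$ and $h_i=\omega_0$ otherwise. A feasible $x$ lies in $E_S$. If $j$ entries of $Ax$ equal $\pm1$, then $j\le\nu_s\|x\|^2$ and $h(Ax)=s-j$. Hence $F(x)\ge s\min\{1,1/\nu_s\}$, which proves the first inequality.

Next take $\theta=1$. At the end of Phase I, $T(S)\le|S|\le\#\{j:\nu_j<1\}$. Lemmas 2.3 and 2.4, together with (2.2), give the second inequality. The third follows by bounding the sum by $\int_0^m\min\{1,W/s\}\,ds$.

For the last claim we use the restricted invertibility theorem of Spielman and Srivastava [17], in the following form. If $K$ is an $m\times m$ matrix with $0\prec K\preceq I$ and trace $d$, then some $S$ with $|S|\ge\lfloor d/4\rfloor$ satisfies $K_{SS}\succeq\frac d{4m}I$. For $d<4$ we use a largest diagonal entry instead. In either case $|S|\ge d/8$.

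Apply this to $K=(I+AA^T)^{-1}$. For $w\in E_S$, the vector $Aw$ is supported on $S$, so
$$
\frac d{4m}\|Aw\|^2\le\langle A^TKAw,w\rangle\le\|w\|^2.
$$
Thus $\nu_{|S|}\le4m/d$, and $W\ge d^2/(32m)$. ∎

We now compare conjugate duality with arbitrary methods. A *first-order method* knows $A$ and $h$, and queries values and gradients of $f$ adaptively. It may use randomness and unlimited computation. The proof uses the hidden-bump technique of Nemirovski and Yudin [15], arranged so that $f$ stays convex.

**Theorem 2.8.** Let $A$ be surjective, and consider a first-order method making at most $Q$ queries. There is an instance satisfying Assumption 1, with $f$ convex, on which its output obeys
$$
\mathbb P\big(F(x)-\inf F<\rho W(A)/16\big)\le(Q+1)e^{-W(A)/8}.
$$

*Proof.* Let $s$ attain $W$, and put $\kappa=\min\{1,1/\nu_s\}$, so that $W=\kappa s\le s$. Choose $S$ and $h$ as at the start of the previous proof. Let $C$ consist of the rows of $A\Pi_S$ indexed by $S$.

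Take a maximal set $\mathcal V\subseteq\{\pm1\}^s$ with pairwise Hamming distances at least $s/4$. Hoeffding's inequality gives $|\mathcal V|\ge e^{s/8}$. The open Euclidean balls of radius $R=\sqrt s/2$ about its points are disjoint. Define
$$
\beta(t)=\begin{cases}R^2/2-t^2,&0\le t\le R/2,\\ (R-t)_+^2,&t\ge R/2.\end{cases} \tag{2.7}
$$
The function $\beta$ is continuously differentiable, with $|\beta''|\le2$ almost everywhere and $|\beta'(t)/t|\le2$. So $\beta(\|\cdot\|)$ has a $2$-Lipschitz gradient. Since $\kappa\|C\|^2\le1$, each function
$$
f_v(x)=\tfrac\kappa2\big(\|Cx\|^2-\beta(\|Cx-v\|)\big),\qquad v\in\mathcal V,
$$
is convex with a $2$-Lipschitz gradient.

A feasible $x$ satisfies $Cx=(Ax)_S$. If $\|Cx-v\|\ge R$, each of these $s$ coordinates contributes at least $\kappa/2$ to the objective, so $F(x)\ge W/2$. By surjectivity, some feasible point has $Cx=v$, and there $F=W/2-W/16$.

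Fix the random seed and run the method on $\frac\kappa2\|Cx\|^2$. The images under $C$ of its queries and output meet at most $Q+1$ balls. For every other $v$, the run on $f_v$ is identical and has error at least $W/16$. Averaging over the seed and over $v$ proves the claim. ∎

**Corollary 2.9.** Fix $L,\rho,D$, and let $A_m$ have $m$ rows. Then $G(A_m)=o(m)$ if and only if $d(A_m)=o(m)$. If this fails and the $A_m$ are surjective, there is $c>0$ such that, along a subsequence, reaching error less than $cm$ with probability $1/2$ requires $e^{cm}$ queries, even for convex $f$.

*Proof.* Theorems 2.5 and 2.7 give $d^2/(32m)\le W\le G/\rho\le2d$. Now apply Theorem 2.8. ∎

## 3 Spectral rounding for finite-sum optimization

### 3.1 Smoothness in the metric of the data

Consider
$$
f(x)=\frac1N\sum_{i=1}^N\ell_i(\langle\xi_i,x\rangle),
$$
where each $\ell_i'$ is $L_0$-Lipschitz. With $H=\frac{L_0}N\sum_i\xi_i\xi_i^T$, we have
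$$
f(x+z)\le f(x)+\langle\nabla f(x),z\rangle+\tfrac12\langle Hz,z\rangle. \tag{3.1}
$$
Theorem 2.5(i) uses smoothness only through such an inequality. If $H\succ0$, it therefore applies in the variable $H^{1/2}x$, with $L=1$ and the operator $AH^{-1/2}$. Put
$$
d_\gamma=\operatorname{tr}(I+\gamma AH^{-1}A^T)^{-1}.
$$
The gap is then at most $2\rho\,d_{8\rho/D^2}$, also for nonconvex losses. For $A=I$, the number $d_\gamma=\operatorname{tr}H(H+\gamma I)^{-1}$ is the usual effective dimension of ridge regression.

### 3.2 Cardinality constraints

For an integer $k\ge0$ and $\gamma>0$, let
$$
\mathrm{OPT}_k=\inf\{f(x)+\tfrac\gamma2\|Ax\|^2:\|Ax\|_0\le k\}.
$$
We use the standard Boolean relaxation [1, 16], with the enlarged budget $K=k+\frac43(d_\gamma+1)$:
$$
\min_{x,t}\Big\{f(x)+\frac\gamma2\sum_i\frac{\langle a_i,x\rangle^2}{t_i}:\ t\in[0,1]^m,\ \sum_it_i\le K\Big\}. \tag{3.2}
$$
Here $0/0=0$.

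**Theorem 3.1.** Let $f$ be convex and satisfy (3.1) with $H\succ0$. From a solution of the convex problem (3.2) and its budget multiplier, Algorithm 1 produces a point $x$ with
$$
f(x)+\tfrac\gamma2\|Ax\|^2\le\mathrm{OPT}_k,\qquad \|Ax\|_0\le k+\tfrac83(d_\gamma+1).
$$

*Proof.* Let $(\bar x,\bar t)$ be the solution. A multiplier $\lambda\ge0$ exists by Slater's condition. If $\lambda=0$, then $\bar x$ minimizes $f+\frac\gamma2\|A\cdot\|^2$, and $\bar t_i=1$ on the support of $A\bar x$. In this case take $x=\bar x$.

Suppose $\lambda>0$, and put
$$
D=\sqrt{2\lambda/\gamma},\qquad t(u)=\min\{1,|u|/D\},\qquad h_i(u)=\lambda\mathbf 1_{u\ne0}+\tfrac\gamma2u^2.
$$
The envelope $h_i^{**}$ equals $\gamma D|u|$ for $|u|\le D$, and equals $h_i$ elsewhere. So Assumption 1(ii) and (iii) hold with $\rho=\lambda$. Moreover,
$$
h_i^{**}(u)=\min_{0\le t\le1}\Big(\frac{\gamma u^2}{2t}+\lambda t\Big)\ge\frac\gamma2u^2+\lambda t(u), \tag{3.3}
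$$
and $t(u)$ is the unique minimizer. Hence $\bar x$ minimizes $\bar F$, and complementary slackness gives $\sum_it(\langle a_i,\bar x\rangle)=K$. Since $\bar F\le F$, we also have $\bar F(\bar x)\le\mathrm{OPT}_k+\lambda k$.

The function $x\mapsto\sum_it(\langle a_i,x\rangle)$ is affine on $\bar x+P$. Keep it equal to $K$ by appending one row to $A$, whose penalty is the indicator of a point.

Before this row is appended, the $\mu_j$ are the eigenvalues of $4\gamma AH^{-1}A^T$. By Cauchy interlacing, the new eigenvalues dominate $0,\mu_1,\dots,\mu_m$ term by term. The function $g_{1/3}$ is nonincreasing, and $g_{1/3}(\mu)\le\frac43(1+\mu/4)^{-1}$. So Theorem 2.5(i) yields a point $x$ with
$$
\bar F(x)+\lambda\chi(x)\le\bar F(\bar x)+\tfrac43\lambda(d_\gamma+1)=\bar F(\bar x)+\lambda(K-k).
$$
As $\bar x$ minimizes $\bar F$, it follows that $\chi(x)\le K-k$. Hence $\|Ax\|_0\le K+\chi(x)\le 2K-k$. Finally, (3.3) gives
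$$
f(x)+\tfrac\gamma2\|Ax\|^2\le\bar F(x)-\lambda K\le\bar F(\bar x)-\lambda k\le\mathrm{OPT}_k.\qquad∎
$$

For $A=I$, problem (3.2) has a solution by coercivity. If $H$ is singular, we use $H+\varepsilon I$ with $\varepsilon$ small and obtain at most $k+3d_\gamma+3$ nonzeros. For example, if the $j$th largest eigenvalue of $H$ is $O(j^{-2})$, the excess is $O(1+\gamma^{-1/2})$, whatever $n$, $N$, $k$ and the rank may be.

**Remark 3.2.** An excess of order $d_\gamma$ cannot be avoided by first-order methods. Take $A=I$, $n=2k$ and $\gamma=2$. For a word $\sigma\in\{\pm1\}^k$ of the code in Theorem 2.8, put $v=\frac12(\mathbf 1+\sigma,\mathbf 1-\sigma)$ and
$$
f_v(x)=\|x-2\cdot\mathbf 1\|^2-\beta(\|x-v\|),
$$
with $R^2=k/8$ in (2.7). The open balls of radius $R$ about these points are disjoint. Each $f_v$ is convex and satisfies (3.1) with $H=4I$, so $d_\gamma=4k/3$.

The objective equals $4n-2k-k/16$ at the $k$-sparse point $v$. Outside the ball about $v$, it is at least $4n-2\|x\|_0$. As in Theorem 2.8, a method with $Q$ queries therefore matches $\mathrm{OPT}_k$ using fewer than $k+k/32$ nonzeros with probability at most $(Q+1)e^{-k/8}$, for some $v$.

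## 4 Examples

**Example 4.1 (rounding is necessary).** Let $n=m+1$ and $(Ax)_i=x_{i+1}-x_i$. The eigenvalues of $AA^T$ are $4\sin^2(\pi j/(2n))$, which gives $d(A)\le\pi n/(4\sqrt\tau)$. By comparison, the two classical bounds on $G(A)/\rho$ are $m$ and $(n^2-1)/(6\tau)$.

Take $h_i(u)=\lambda\mathbf 1_{u\ne0}+\mathcal I_{[-c,c]}(u)$. For $0<\varepsilon<1$, put
$$
\bar x_j=\varepsilon cj,\qquad \bar y=(\lambda/c)\mathbf 1,\qquad f(x)=\tfrac12\|x-\bar x-A^T\bar y\|^2.
$$
Then $(\bar x,\bar y)$ is the unique critical point of $\mathcal L$, and $F(\bar x)=\lambda^2/c^2+m\lambda$. Algorithm 1 with $\theta=1/2$ returns a point with
$$
F(x)\le\lambda^2/c^2+\varepsilon m\lambda+\pi n\lambda/(2\sqrt\tau),\qquad \tau=8\lambda/c^2.
$$
Letting $m\to\infty$ and then $\varepsilon,c\to0$ makes $F(\bar x)/F(x)$ arbitrarily large.

The next two examples use a simple observation. Suppose that a random point $x$ has mean $\bar x$, and that each $\langle a_i,x\rangle$ is always an endpoint of a fixed interval as in Assumption 1(iii). Then
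$$
\mathbb EF(x)\le\bar F(\bar x)+\tfrac L2\mathbb E\|x-\bar x\|^2. \tag{4.1}
$$

**Example 4.2 (both ends of (2.6) occur).** For diagonal $A$ with $\mu_j=j$, we have $W=1$ and $G(A)/\rho\ge\sum_j1/j$.

For the difference operator above, use pivotal sampling [8]. Take the two smallest indices $i<j$ in $S$. Shift $x_{i+1},\dots,x_j$ by a common random amount of mean zero, whose two values are the extreme feasible shifts. If only $i$ remains, shift $x_{i+1},\dots,x_n$ instead. Repeat until $S$ is empty.

A coordinate $x_t$ does not move while two unfinished differences lie to its left. Afterwards it follows at most one difference, so its variance is at most $D^2/4$. By (4.1), $G(A)\le\rho n/\tau$.

Cutting the path into nearly equal pieces gives $\nu_s\le8\tau(s+1)/n$. For $2\le\tau\le m$, the sum in (2.6) is thus at least a constant times $(m/\tau)\ln\tau$. On the other hand, $G(A)/\rho$, $W$ and $d(A)^2/m$ all have order $m/\tau$.

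**Example 4.3 (image gradients and fused lasso).** For the two-dimensional discrete gradient, $d(A)\ge m-\operatorname{rank}A$, which is about $m/2$. Its worst-case gap is therefore linear in $m$, however small $L$ is.

Particular penalties can do better. Suppose that all rows of $A$ have the form $e_i-e_j$ or $e_i$, and that all penalties are as in Remark 2.1 with a common $c$. Apply the standard threshold rounding $x_j=c\lfloor\bar x_j/c+U\rfloor$, with one uniform $U\in[0,1)$. It is unbiased, and it moves each entry of $A\bar x$ to an adjacent multiple of $c$. By (4.1), the gap is at most $nLc^2/8$.

## 5 Conclusion

The cost of treating a nonconvex regularizer through its conjugate is governed by the spectrum of $AA^T$. When $d(A)=o(m)$, a short rounding procedure removes all but a vanishing cost per summand. For other surjective operators, no first-order method does so with subexponentially many queries.

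Three limitations remain. For noninteger spectra, we know the worst case only within the factor $4/3$. For an individual operator, we know it only within the logarithm in (2.6). For nonconvex $f$, problem (1.2) is itself nonconvex, so the algorithmic guarantee is relative to the point found for it.

## Appendix A Block-separable regularizers

Phase I extends to summands $h_i:\mathbb R^{n_i}\to(-\infty,+\infty]$ of any dimension, with the constant $2$ in place of $4/3$.

**Theorem A.1.** Keep Assumption 1(i) and (ii). Suppose that each $u\in\operatorname{dom}h_i^{**}$ is the mean of a probability measure $\pi$, finitely supported in a ball of diameter $D$, with $\int h_i\,d\pi=h_i^{**}(u)$. Let $\mu_1\le\dots\le\mu_m$ be the $m$ smallest eigenvalues of $\tau AA^T$, where $m$ is the number of blocks. Then for every $\bar x\in\operatorname{dom}\bar F$ there is a point $x$ with
$$
F(x)\le\bar F(\bar x)+2\rho\sum_{j=1}^m\min\{1,1/\mu_j\}.
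$$

*Proof.* Normalize as in Section 2, and choose such measures $\bar\pi_i$ for the blocks of $A\bar x$. Consider states $(x,\pi)$ in which $\pi_i$ is a probability measure on $\operatorname{supp}\bar\pi_i$ with mean $(Ax)_i$. Let $s$ count the $\pi_i$ that are not point masses, and put
$$
q=\langle\nabla f(\bar x),x-\bar x\rangle+\|x-\bar x\|^2+\sum_i\int h_i\,d(\pi_i-\bar\pi_i),
$$
$$
V=\sum_i\int\|u\|^2\,d\pi_i-\|Ax\|^2.
$$
Then $0\le V\le s$, and Jensen's inequality gives $F(x)\le\bar F(\bar x)+q+s$.

Start from $(\bar x,\bar\pi)$. While $s\ge1$ and $\mu_s\ge1$, choose two atoms in each of the $s$ unfinished blocks. Their differences span an $s$-dimensional subspace of the product space. The eigenvectors of $AA^T$ numbered $s$ and higher span a subspace of codimension $s-1$. The two subspaces therefore share a nonzero vector. This vector has the form $Aw$ with $\|w\|^2\le\|Aw\|^2/\mu_s$.

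Move $x$ along $w$, transferring mass between the chosen atoms so that the mean constraints continue to hold. The function $q+V/\mu_s$ is concave on the resulting segment. We can thus move to an endpoint without increasing it. This deletes an atom, so the process ends.

Now repeat the summation in Lemma 2.3, with $\mu_j$ in place of $\nu_j$ and $c_t=\min\{1,1/\mu_{s_t}\}$, where $\mu_0=0$. It gives $q\le\sum_j\min\{1,1/\mu_j\}$. At termination we also have $s\le\#\{j\le m:\mu_j<1\}$. Adding the two bounds proves the theorem. ∎
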